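# A Sharp Approximation Bound for Risk-Sharing Markets with Finitely Many Distortions per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghossoub and Zhu implement their algorithm for Pareto optima in a market where each agent uses the larger of two concave distortion risk measures. We determine how closely markets of this kind can reproduce a general law-invariant coherent risk measure on bounded losses. Allow any finite number of agents, each using the maximum of $k$ concave distortion risk measures, and require that their inf-convolution never fall below the target risk measure. Measure the error uniformly, as a fraction of the range of the loss. In the worst case over targets, the best achievable error is $(C_*+o(1))/\sqrt k$ as $k\to\infty$, where
$$C_*=\sqrt{\tfrac38(2\ln2-1)}\approx0.3806 .$$
The constant comes from the thinnest covering of the plane by translates of a triangle. The same quantity is the worst-case welfare loss when such a market replaces an agent before the aggregate risk and the counterparties are known. If errors of both signs are allowed, the order remains $k^{-1/2}$. For targets built from $m\ge2$ Expected Shortfall levels, $\lfloor m^2/4\rfloor$ distortions per agent are sufficient, and in the worst case necessary, to make the one-sided error arbitrarily small.

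## 1. Introduction

A group that shares risk efficiently behaves toward outsiders like a single agent. This is the starting point of the theory of syndicates of Wilson (1968). For monetary risk measures, the group's risk measure is the inf-convolution of its members' risk measures (Barrieu and El Karoui, 2005). If each member uses one concave distortion, each layer of the loss goes to a member who prices it lowest, and the group uses the pointwise minimum of the distortions (Jouini et al., 2008; Ludkovski and Young, 2009). Aggregation then produces no new preferences.

A general law-invariant coherent risk measure is a supremum over a set of distortions (Kusuoka, 2001). Ghossoub and Zhu (2024, Theorem 4.15) derive a necessary condition for comonotone Pareto optimality from an optimization problem over the product of the agents' sets, and they build an algorithm on it. The problem is infinite-dimensional in general. In their implementation (Section 5.2), each agent holds one regulatory model and one internal model, so only one scalar per agent has to be found. Finite families of models also underlie the robust linear programs of Bernard et al. (2026).

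Unlike a single distortion, a maximum of two distortion risk measures need not keep its form under aggregation. One might therefore hope to imitate an arbitrary agent by a large syndicate whose members each hold two models, or some other fixed number $k$. The finite-dimensional implementation would then cover every market to any accuracy.

In this paper we show that this fails for every $k$, and we find the asymptotic size of the obstruction. Our main result (Theorem 4.1) concerns conservative syndicates, which never require less capital than the agent they replace. Their worst-case error is asymptotic to $C_*/\sqrt k$, and the lower bound holds however many members they have. Dropping conservativeness can change only the constant (Theorem 4.2). For risk measures built from finitely many Expected Shortfall levels, we find the exact worst-case number of models that each member of a conservative syndicate needs (Theorem 4.3).

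These errors are also welfare losses. Proposition 5.1 shows that a single counterparty with a distortion risk measure can turn almost the whole approximation error into inefficiency. For $k=2$, an explicit example shows that the worst-case loss from conservative substitution is at least one tenth of the range of the aggregate risk.

Several earlier ideas enter the proofs. The upper bound assigns one member to each benchmark loss. This follows the representations of risk measures as minima of convex risk measures in Mao and Wang (2020) and Castagnoli et al. (2022). Approximating a convex set by an intersection of simple relaxations is analogous to the sparse closures of Dey et al. (2015). The covering density of a triangle is due to Fáry (1950) for lattices and to Januszewski (2010) for arbitrary translates. Minimal representing sets of a single risk measure are studied by Shapiro (2013). We know of no earlier approximation rate, from above or below, for markets with $k$ distortions per agent.

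Section 2 sets out the model, and Section 3 introduces syndicates. Section 4 states the main results, and Section 5 applies them to Pareto optima. Section 6 concludes. The longer proofs are in the Appendix.

## 2. Problem Formulation

Let $\mathcal X=L^\infty(\Omega,\mathcal F,\mathbb P)$, where the probability space is atomless. Positive values are losses. Write $\operatorname{osc}Z=\operatorname{ess\,sup}Z-\operatorname{ess\,inf}Z$. Let $\mathcal R$ be the class of law-invariant coherent risk measures on $\mathcal X$.

A *concave distortion* is a concave nondecreasing function $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. A jump at $0$ is allowed. The *layer measure* $x_Z$ of $Z\in\mathcal X$ is the image of Lebesgue measure on $(\operatorname{ess\,inf}Z,\operatorname{ess\,sup}Z)$ under $y\mapsto\mathbb P(Z>y)$. It is a measure on $(0,1)$ of mass $\operatorname{osc}Z$. The distortion risk measure of $T$ is
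$$\rho_T(Z)=\int Z\,dT\circ\mathbb P=\operatorname{ess\,inf}Z+\int T\,dx_Z .$$
Every finite measure $x$ on $(0,1)$ is a layer measure: take $Z=x((U,1))$ with $U$ uniform.

For $t\in[0,1]$, put $\tau(\alpha,t)=\min\{t/\alpha,1\}$ if $\alpha\in(0,1]$, and $\tau(0,t)=1$. The Expected Shortfall $\mathrm{ES}_\alpha$ has distortion $\tau(\alpha,\cdot)$ on $(0,1]$. In particular, $\mathrm{ES}_1=\mathbb E$ and $\mathrm{ES}_0=\operatorname{ess\,sup}$. On $(0,1]$, the concave distortions are exactly the mixtures $\int\tau(\alpha,\cdot)\,\mu(d\alpha)$, where $\mu$ is a probability measure on $[0,1]$.

For $\rho\in\mathcal R$, let $\mathcal T(\rho)$ be the convex set of concave distortions $T$ with $\rho_T\le\rho$. We use two known results.

**Proposition 2.1.**

1. *(Kusuoka, 2001; Jouini et al., 2006.) Every $\rho\in\mathcal R$ satisfies $\rho=\sup_{T\in\mathcal T(\rho)}\rho_T$.*
2. *(Jouini et al., 2008; Filipović and Svindland, 2008.) For $\rho_1,\dots,\rho_n\in\mathcal R$, the inf-convolution*
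$$\square_i\rho_i(S)=\inf\Big\{\sum_i\rho_i(Y_i):Y_i\in\mathcal X,\ \sum_iY_i=S\Big\}$$
*belongs to $\mathcal R$. The infimum is attained by a comonotone allocation.*

The map $\alpha\mapsto\mathrm{ES}_\alpha(Z)$ is continuous on $[0,1]$. Hence the mixing measures of $\mathcal T(\rho)$ form a weakly compact set, and the supremum in part 1 is attained.

An allocation that attains the infimum in part 2 is called *efficient*. Up to cash transfers, these allocations are the Pareto optima. The *welfare loss* of an allocation is $\sum_i\rho_i(Y_i)-\square_i\rho_i(S)$. We do not impose individual rationality on approximately efficient allocations.

For a concave distortion $T$ and $\gamma\ge0$,
$$\rho_T\le\square_i\rho_i+\gamma\operatorname{osc}\quad\Longleftrightarrow\quad\rho_T\le\rho_i+\gamma\operatorname{osc}\ \text{ for every }i.\tag{1}$$
The forward implication holds because $\square_i\rho_i\le\rho_j$ for each $j$. For the converse, apply subadditivity of $\rho_T$ to an efficient comonotone allocation, for which $\sum_i\operatorname{osc}Y_i=\operatorname{osc}S$. In particular, $\mathcal T(\square_i\rho_i)=\bigcap_i\mathcal T(\rho_i)$.

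## 3. Syndicates

**Definition 3.1.** A *$k$-model agent* has a risk measure $\sigma=\max_{r\le k}\rho_{v_r}$, where $v_1,\dots,v_k$ are concave distortions, not necessarily distinct. A *$k$-syndicate* is a finite family of $k$-model agents. Its risk measure is their inf-convolution, and $\mathcal M_k$ denotes the class of these risk measures. For $\rho\in\mathcal R$, define
$$e_k(\rho)=\inf\{\gamma\ge0:\ \rho\le\rho'\le\rho+\gamma\operatorname{osc}\ \text{ for some }\rho'\in\mathcal M_k\},$$
$$\tilde e_k(\rho)=\inf\{\gamma\ge0:\ |\rho'-\rho|\le\gamma\operatorname{osc}\ \text{ for some }\rho'\in\mathcal M_k\},$$
and let $E_k=\sup_{\rho\in\mathcal R}e_k(\rho)$.

A syndicate is *conservative* for $\rho$ if its risk measure is at least $\rho$. By (1), this holds exactly when every member's risk measure is at least $\rho$.

The first lemma is the basis of the lower bounds.

**Lemma 3.2.** *Let $\sigma=\max_{r\le k}\rho_{v_r}$, and let $T$ be a concave distortion.*

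1. *If $\gamma\ge0$ and $\rho_T\le\sigma+\gamma\operatorname{osc}$, then $T\le\bar v+\gamma$ for some convex combination $\bar v$ of $v_1,\dots,v_k$.*
2. *If $\rho_T\le\sigma$ and $T$ is a mixture of $\tau(\alpha,\cdot)$ and $\tau(\beta,\cdot)$ with $0<\beta\le\alpha\le1$, then $T\le v_r$ for a single $r$.*

*Proof.* Let $F\subset(0,1)$ be finite. Every probability measure $x$ on $F$ satisfies $\min_r\int(T-v_r)\,dx\le\gamma$. The minimax theorem gives a convex combination $\bar v$ with $T\le\bar v+\gamma$ on $F$. Compactness of the simplex of weights then gives part 1.

For part 2, take $\bar v\ge T$. Since $T(\alpha)=1$, every $v_r$ with positive weight has $v_r(\alpha)=1$. One of these also has $v_r(\beta)\ge T(\beta)$. This $v_r$ is concave, while $T$ is affine between the points $0,\beta,\alpha,1$. Hence $v_r\ge T$. ∎

The second lemma reduces upper bounds to one benchmark at a time. For a nonempty set $K$ of probability measures on $[0,1]$ and a probability measure $x$ on $[0,1]$, put
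$$\rho_K=\sup_{\mu\in K}\int\mathrm{ES}_\alpha\,\mu(d\alpha),\qquad R_K(x)=\sup_{\mu\in K}\iint\tau(\alpha,t)\,\mu(d\alpha)\,x(dt).$$

**Lemma 3.3.** *Suppose that for each probability measure $x$ on $[0,1]$ there is a set $V$ of at most $k$ mixing measures with $\rho_V\ge\rho_K$ and $R_V(x)<R_K(x)+\gamma$. Then $e_k(\rho_K)\le\gamma$.*

*Proof.* Each function $t\mapsto\int\tau(\alpha,t)\,\mu(d\alpha)$ is continuous on $[0,1]$. Thus $R_V$ is weakly continuous and $R_K$ is weakly lower semicontinuous. The open sets $\{R_V<R_K+\gamma\}$ cover the compact space of probability measures on $[0,1]$. Choose a finite subcover, given by $V_1,\dots,V_n$. If $\operatorname{ess\,inf}Z=0$ and $\operatorname{osc}Z=1$, then
$$\rho_K(Z)\le\square_i\rho_{V_i}(Z)\le\min_iR_{V_i}(x_Z)\le\rho_K(Z)+\gamma .$$
Translation invariance and positive homogeneity complete the proof. ∎

We also need the following geometric result.

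**Theorem 3.4** (Fáry, 1950; Januszewski, 2010). *Every covering of the plane by translates of a triangle has lower density at least $3/2$. Some lattice covering has density exactly $3/2$.*

A covering of a square can be extended periodically to the plane. It follows that covering a square $Q$ by translates of a triangle $\Delta$ requires at least
$$\tfrac32\,|Q|/|\Delta|\tag{2}$$
translates, where $|\cdot|$ denotes area. The lattice covering attains (2) asymptotically as $\Delta$ shrinks by dilation.

## 4. Approximation of Law-Invariant Coherent Risk Measures

### 4.1. The Sharp Rate

For $L>0$, define
$$\rho^L(Z)=\sup\Big\{\int\mathrm{ES}_{e^{-s}}(Z)\,\mu(ds):\ \mu\text{ a probability measure on }[0,L]\text{ with mean }L/2\Big\}.$$
This is the worst-case Expected Shortfall when the level is random, lies in $[e^{-L},1]$, and has geometric mean $e^{-L/2}$.

**Theorem 4.1.** *For every $k\ge1$, we have $E_k\le1/\lfloor\sqrt{4k+1}\rfloor$. Moreover,*
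$$\lim_{k\to\infty}\sqrt k\,E_k=\lim_{L\to\infty}\liminf_{k\to\infty}\sqrt k\,e_k(\rho^L)=C_*=\sqrt{\tfrac38(2\ln2-1)} .$$

Here is the idea of the proof. One linear constraint on mixing measures leaves a two-parameter family of relevant extreme points, namely mixtures of two Expected Shortfalls. By Lemma 3.2, every member of a conservative syndicate must dominate each of these by one of its own distortions. Accuracy forces some member to do so with little slack. A distortion with slack of order $\varepsilon$ can dominate only an approximately triangular set of parameters, of area of order $\varepsilon^2$. That member must therefore cover a planar region with $k$ small triangles.

**Theorem 4.2.** *For every $L>0$ there is $c_L>0$ such that $\tilde e_k(\rho^L)\ge c_L/\sqrt k$ for all $k\ge1$. Consequently, $\sup_{\rho\in\mathcal R}\tilde e_k(\rho)$ is of order $k^{-1/2}$.*

### 4.2. Finitely Many Expected Shortfall Levels

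**Theorem 4.3.** *Fix $m\ge2$ levels $1\ge\alpha_1>\dots>\alpha_m>0$. The following are equivalent:*

1. *$e_k(\rho)=0$ for every $\rho$ that is a supremum of mixtures of $\mathrm{ES}_{\alpha_1},\dots,\mathrm{ES}_{\alpha_m}$.*
2. *$k\ge\lfloor m^2/4\rfloor$.*

Thus two-model syndicates can approximate conservatively, to any accuracy, every risk measure built from three levels. This fails for four levels.

### 4.3. The Size of the Syndicate

In the upper bounds, the number of members depends on the target. This dependence cannot be removed.

**Proposition 4.4.** *For all $n,k\ge1$ and $\eta\in(0,1)$, there is $\rho\in\mathcal R$ with the following property. If $\rho'$ is the risk measure of a conservative $k$-syndicate with at most $n$ members, then $\rho'(Z)-\rho(Z)\ge\frac14-\frac\eta2$ for some $Z$ with $\operatorname{osc}Z=1$.*

*Proof.* Put $N=k^n+1$ and $\alpha_j=\eta^j$. Let
$$T_j=\tfrac12\tau(\alpha_j,\cdot)+\tfrac12\tau(\alpha_{2N+1-j},\cdot)\quad(1\le j\le N),\qquad\rho=\max_j\rho_{T_j}.$$
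By Lemma 3.2, each member has a single distortion above each $T_j$. By the pigeonhole principle, there are $i<j$ such that every member has a single distortion above both $T_i$ and $T_j$. The pointwise minimum $v$ of these distortions belongs to $\mathcal T(\rho')$.

Let $x$ put mass $1/2$ on each of $\alpha_j$ and $\alpha_{2N+1-i}$. Then $\int v\,dx\ge3/4$. On the other hand, for every $l$,
$$\int T_l\,dx\le\tfrac14\big(1+\eta+\max\{\mathbf 1_{l\ge j},\eta\}+\max\{\mathbf 1_{l\le i},\eta\}\big)\le\tfrac12+\tfrac\eta2 .$$
Take $Z$ with layer measure $x$. ∎

In particular, replacing an agent by a single conservative $k$-model agent gives no uniform convergence as $k\to\infty$.

## 5. Consequences for Pareto Optima

### 5.1. The Welfare Loss from Substitution

Replace each agent $i$ by a $k$-syndicate with risk measure $\rho_i'$. In the enlarged market, the problem of Ghossoub and Zhu is a concave maximization over a product of finite-dimensional simplices. Summing an efficient allocation within each syndicate gives an efficient allocation for $(\rho_1',\dots,\rho_n')$. We now evaluate this allocation under the true preferences.

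**Proposition 5.1.** *Let all risk measures below belong to $\mathcal R$, and let $S\in\mathcal X$.*

1. *Suppose that $\rho_i\le\rho_i'\le\rho_i+\gamma\operatorname{osc}$ for all $i$. Every allocation of $S$ that is efficient for $(\rho_i')_i$ has welfare loss at most $\gamma\operatorname{osc}S$ for $(\rho_i)_i$.*
2. *For any $\rho$, $\rho'$ and $\lambda\in(0,1)$, there is a concave distortion $T$ with the following property. Every allocation of $S$ that is efficient for $(\rho',\rho_T)$ has welfare loss at least $\lambda|\rho(S)-\rho'(S)|$ for $(\rho,\rho_T)$.*

*Proof.* For part 1, let $(Y_i)$ be the given allocation, and let $(Y_i^*)$ be comonotone and efficient for $(\rho_i)_i$. Then
$$\sum_i\rho_i(Y_i)\le\sum_i\rho_i'(Y_i)\le\sum_i\rho_i'(Y_i^*)\le\square_i\rho_i(S)+\gamma\operatorname{osc}S .$$

For part 2, choose $T_1\in\mathcal T(\rho)$ and $T_2\in\mathcal T(\rho')$ attaining $\rho(S)$ and $\rho'(S)$, respectively. Put $T=(1-\lambda)T_1+\lambda T_2$ and $D=\rho(S)-\rho'(S)$. If $(Y,S-Y)$ is efficient for $(\rho',\rho_T)$, then
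$$\rho_{T_2}(Y)+\rho_T(S-Y)\le\min\{\rho_T(S),\rho'(S)\}=\rho_T(S)-(1-\lambda)D^+ .$$
Subadditivity of $\rho_T$ gives $\rho_{T_1}(Y)-\rho_{T_2}(Y)\ge D^+$. Hence $\rho(Y)\ge\rho_T(Y)+\lambda D^+$, and the true total cost is at least $\rho_T(S)+\lambda D^+$. The true optimum is at most $\min\{\rho_T(S),\rho(S)\}=\rho_T(S)-\lambda D^-$. ∎

Combining this proposition with Theorem 4.1 gives the following.

**Corollary 5.2.** *Suppose that each agent is replaced by a conservative $k$-syndicate chosen from her own risk measure alone. The infimum, over such choices, of the worst-case welfare loss per unit of $\operatorname{osc}S$ is $E_k=(C_*+o(1))/\sqrt k$. The upper bound holds for any number of agents. The lower bound already holds for two agents, one of whom uses a concave distortion risk measure and is represented exactly.*

### 5.2. An Example with Two Models per Agent

Fix $\eta\in(0,1)$, and let $\alpha_j=\eta^{j-1}$ for $j=1,\dots,4$. Let $\rho$ be the largest of the four mixtures below. The last column gives lower bounds for their distortions at $(\alpha_2,\alpha_3,\alpha_4)$. Each bound is within $\eta$ of the true value.

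| Distortion | Risk measure | Lower bounds |
|---|---|---|
| $T_{14}$ | $\frac12\mathrm{ES}_{\alpha_1}+\frac12\mathrm{ES}_{\alpha_4}$ | $(\frac12,\frac12,\frac12)$ |
| $T_{23}$ | $\frac12\mathrm{ES}_{\alpha_2}+\frac12\mathrm{ES}_{\alpha_3}$ | $(1,\frac12,0)$ |
| $T_{13}$ | $\frac14\mathrm{ES}_{\alpha_1}+\frac34\mathrm{ES}_{\alpha_3}$ | $(\frac34,\frac34,0)$ |
| $T_{24}$ | $\frac34\mathrm{ES}_{\alpha_2}+\frac14\mathrm{ES}_{\alpha_4}$ | $(1,\frac14,\frac14)$ |

Let $S$ have essential infimum $0$ and layer measure $\frac13(\delta_{\alpha_2}+\delta_{\alpha_3}+\delta_{\alpha_4})$. Then $\operatorname{osc}S=1$ and $\rho(S)\le\frac12+\eta$.

Consider the three requirements
$$T(\alpha_2)\ge0.9,\qquad T(\alpha_3)\ge0.6,\qquad T(\alpha_4)\ge0.3 .$$
Each pair of them is met by one of
$$\tfrac35T_{23}+\tfrac25T_{13},\qquad\tfrac45T_{24}+\tfrac15T_{14},\qquad\tfrac25T_{13}+\tfrac35T_{14}.$$

Take a member of a conservative $2$-syndicate, with distortions $v_1,v_2$. For each requirement, the weights $\lambda\in[0,1]$ for which $\lambda v_1+(1-\lambda)v_2$ meets it form an interval. By Lemma 3.2, the three intervals intersect pairwise, so they have a common point. Thus every member has a mixture that meets all three requirements. The pointwise minimum of these mixtures belongs to $\mathcal T(\rho')$, where $\rho'$ is the syndicate's risk measure. Therefore $\rho'(S)\ge0.6$.

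For the levels $100\%,10\%,1\%,0.1\%$, the Expected Shortfalls of $S$ are $0.037$, $0.37$, $0.7$ and $1$. Hence $\rho(S)=0.535$, while every conservative $2$-syndicate requires at least $0.6$. Letting $\eta\to0$ and using Theorem 4.1 gives
$$\tfrac1{10}\le E_2\le\tfrac13 .$$

## 6. Conclusion

No fixed number of distortions per agent suffices to reproduce all law-invariant coherent risk measures, even with arbitrarily many agents. With $k$ distortions, the worst-case cost of conservative substitution is asymptotic to $C_*/\sqrt k$ times the range of the loss, both in capital and in welfare. The upper bound concerns representation only, since the required number of members is not uniformly bounded. The exact value of $E_2$ and the sharp constant for two-sided approximation remain open.

## Appendix A. Proofs of the Main Results

### A.1. Proof of Theorem 4.1: Upper Bounds

In this subsection, domination of laws means first-order stochastic dominance. Call $(k,\varepsilon)$ *admissible* if, for each $c\in[0,1]$, there are at most $k$ laws on $[0,1]$ such that:

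- each has mean at most $c+\varepsilon$;
- every law on $[0,1]$ with mean at most $c$ is dominated by a mixture of them.

**Lemma A.1.** *If $(k,\varepsilon)$ is admissible, then $E_k\le\varepsilon$.*

*Proof.* Let $\rho\in\mathcal R$, and let $K$ be the compact set of mixing measures of $\mathcal T(\rho)$. Fix a probability measure $x$ on $[0,1]$ and $\eta>0$. For $\theta\in(0,1)$, put
$$y_\theta(\alpha)=\int\tau(\alpha,t\vee\theta)\,x(dt).$$
This function is continuous, nonincreasing and $[0,1]$-valued. It decreases to $\int\tau(\alpha,t)\,x(dt)$ as $\theta\downarrow0$. By compactness of $K$, we can fix $y=y_\theta$ such that
$$c:=\max_{\mu\in K}\int y\,d\mu<R_K(x)+\eta .$$

Take the laws $\nu_r$ given by admissibility for this $c$. Discard those that charge $[0,y(1))$, since they cannot occur in a mixture dominating a law on $[y(1),1]$. For $q\in[y(1),1]$, let $A(q)=\min\{\alpha:y(\alpha)\le q\}$. Let $V$ consist of the images of the remaining $\nu_r$ under $A$. Since $y(A(q))\le q$,
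$$R_V(x)\le c+\varepsilon<R_K(x)+\varepsilon+\eta .$$

For $\mu\in K$, the image of $\mu$ under $y$ is dominated by a mixture $\sum_r\lambda_r\nu_r$. We have $A(y(\alpha))\le\alpha$, and $q\mapsto\tau(A(q),t)$ is nondecreasing. Therefore, for all $t$,
$$\int\tau(\alpha,t)\,\mu(d\alpha)\le\int\tau(A(y(\alpha)),t)\,\mu(d\alpha)\le\sum_r\lambda_r\int\tau(A(q),t)\,\nu_r(dq).$$
Thus $\rho\le\rho_V$. Apply Lemma 3.3 and let $\eta\downarrow0$. ∎

**Lemma A.2.** *Let $m\ge2$, $y_1\le\dots\le y_m$ and $c\ge y_1$. Let $P$ be the set of laws $\lambda$ on $\{1,\dots,m\}$ with $\sum_j\lambda_jy_j\le c$. There are at most $\lfloor m^2/4\rfloor$ elements of $P$ such that every element of $P$ is dominated by a mixture of them.*

*Proof.* Let $l$ be the last index with $y_l\le c$. If $l=m$, use $\delta_m$. Otherwise, for each $i\le l<j$, use the law on $\{i,j\}$ under which $y$ has mean $c$. There are at most $l(m-l)\le\lfloor m^2/4\rfloor$ such laws. The remaining vertices of $P$ are point masses $\delta_i$ with $i\le l$, and each is dominated by the law chosen on $\{i,m\}$. ∎

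Rounding upward to $\{1/m,2/m,\dots,1\}$ increases a mean by at most $1/m$. By Lemma A.2, $(\lfloor m^2/4\rfloor,1/m)$ is admissible. Taking $m=\lfloor\sqrt{4k+1}\rfloor$ proves the first assertion of Theorem 4.1. The next lemma, together with Lemma A.1, proves $\limsup_k\sqrt kE_k\le C_*$.

**Lemma A.3.** *As $\varepsilon\downarrow0$, there are admissible pairs $(k,\varepsilon)$ with $k\le(C_*^2+o(1))\varepsilon^{-2}$.*

*Proof.* The cases $c=0$ and $c=1$ need only one law, so let $0<c<1$. A law with mean at most $c$ is dominated by one with mean $c$. By the standard two-point decomposition (Kallenberg, 2002, Lemma 14.4), the latter is a mixture of $\delta_c$ and laws
$$(1-p)\delta_{c-\xi}+p\,\delta_{c+\zeta},\qquad p=\frac{\xi}{\xi+\zeta},\quad(\xi,\zeta)\in(0,c]\times(0,1-c].$$
Include $\delta_c$ in the family. It suffices to dominate each of these two-point laws.

Partition $(0,1]^2$ into squares $Q$ of side $h$. Put $p_Q=\sup_Qp$ and $q_Q=\sup_Q(1-p)$. The triangle
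$$\Delta_Q=\{(s,t):s,t\ge0,\ q_Qs+p_Qt\le\varepsilon\}$$
has area $\varepsilon^2/(2p_Qq_Q)$. By Theorem 3.4, the square $\{(c-\xi,c+\zeta):(\xi,\zeta)\in Q\}$ can be covered by $(3+o(1))h^2p_Qq_Q\,\varepsilon^{-2}$ sets of the form $(a',b')-\Delta_Q$. This count does not depend on $c$.

Suppose that $(\xi,\zeta)\in Q$ gives a two-point law on $[0,1]$, and that $(c-\xi,c+\zeta)\in(a',b')-\Delta_Q$. Moving its atoms to $a'\wedge1$ and $b'\wedge1$ gives a dominating law with mean at most $c+\varepsilon$. Among the laws on these two points with mean at most $c+\varepsilon$, one dominates all the others. Hence one law per triangle suffices.

Sum over the squares that meet $(0,c]\times(0,1-c]$. Letting first $\varepsilon\to0$ and then $h\to0$, we need at most $(3I(c)+o(1))\varepsilon^{-2}$ laws, uniformly in $c$, where
$$I(c)=\int_0^c\!\!\int_0^{1-c}\frac{\xi\zeta}{(\xi+\zeta)^2}\,d\zeta\,d\xi=-\frac{c^2\ln c+(1-c)^2\ln(1-c)+c(1-c)}2 .$$
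The derivative $I'(c)=(1-c)\ln(1-c)-c\ln c$ is concave on $[0,\frac12]$ and vanishes at both endpoints, so it is nonnegative there. By symmetry, $I$ is largest at $\frac12$. Finally, $3I(\frac12)=\frac38(2\ln2-1)=C_*^2$. ∎

### A.2. Proof of Theorem 4.1: Lower Bound

Fix $L>0$ and put $c=L/2$. Write $A_s(t)=\min\{e^st,1\}$ and $A_\mu=\int A_s\,\mu(ds)$. Let $Z_0$ have essential infimum $0$ and layer measure
$$x_0=\delta_{e^{-L}}+\mathbf 1_{(e^{-L},1)}(t)\,\frac{dt}t .$$
Then $\operatorname{osc}Z_0=L+1$ and $\int A_s\,dx_0=1+s$ for $s\in[0,L]$. In particular, $\rho^L(Z_0)=1+c$.

For $z=(a,b)$ in $\mathcal O=(0,c)\times(c,L)$, set
$$p=\frac{c-a}{b-a},\qquad\mu_z=(1-p)\delta_a+p\delta_b,\qquad T_z=A_{\mu_z},$$
$$q=e^{-(b-a)},\qquad G=\frac{1-q}{b-a},\qquad W(z)=p(1-p)(1-G)\Big(1-\frac qG\Big).$$
Since $q<G<1$, we have $0<W<1$. Put
$$\Gamma_L=\int_{\mathcal O}W(z)\,dz,\qquad\mu^*=\Gamma_L^{-1}\int_{\mathcal O}\mu_z\,W(z)\,dz .$$
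The law $\mu^*$ has mean $c$ and support $[0,L]$.

**Claim.** *Suppose that $\rho_k\in\mathcal M_k$, $\rho_k\ge\rho^L$, and $\rho_k(Z_0)-\rho^L(Z_0)<\varepsilon_k$, where $\varepsilon_k\to0$. Then $\liminf_kk\varepsilon_k^2\ge3\Gamma_L$.*

By the upper bound, the claim applies with $\varepsilon_k=(L+1)(e_k(\rho^L)+1/k)$. It gives
$$\liminf_k\sqrt k\,e_k(\rho^L)\ge\frac{\sqrt{3\Gamma_L}}{L+1}.$$
The factor $(1-G)(1-q/G)$ tends to $1$ as $b-a\to\infty$. Rescaling and dominated convergence give $\Gamma_L/L^2\to I(\frac12)$ as $L\to\infty$. The claim therefore completes the proof of the theorem.

We prove the claim in four steps. Write $\varepsilon=\varepsilon_k$. All limits are as $k\to\infty$, and dependence on $k$ is suppressed.

**Step 1: One member has little slack.** Let $\mu_\varepsilon=(1-\varepsilon/c)\mu^*+(\varepsilon/c)\delta_L$. Its mean is $c+\varepsilon$, so $A_{\mu_\varepsilon}$ assigns to $Z_0$ the value $1+c+\varepsilon>\rho_k(Z_0)$. By (1), there are a member with distortions $v_1,\dots,v_k$ and a finite measure $x$ on $(0,1)$ such that
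$$\int A_{\mu_\varepsilon}\,dx>\kappa:=\max_r\int v_r\,dx .$$

Put $g(s)=\int A_s\,dx$. The member's risk measure is at least $\rho^L$, so $\int g\,d\mu\le\kappa$ for every law $\mu$ on $[0,L]$ with mean $c$. A supporting line to the concave envelope of $g$ at $c$ gives a number $\lambda$ with
$$g(s)\le\kappa+\lambda(s-c)\qquad(0\le s\le L).$$
Integration against $\mu_\varepsilon$ shows that $\lambda>0$. Dividing $x$, $g$ and $\kappa$ by $\lambda$, we may take $\lambda=1$. Then
$$u(s):=\kappa+s-c-g(s)\ge0,\qquad\int u\,d\mu_\varepsilon<\varepsilon .$$
Define the slack
$$\ell(z)=\kappa-\int T_z\,dx=(1-p)u(a)+p\,u(b)\ge0 .$$
By the definition of $\mu^*$,
$$\Gamma_L^{-1}\int_{\mathcal O}\ell\,W\,dz=\int u\,d\mu^*\le(1+o(1))\,\varepsilon .\tag{3}$$

**Step 2: The measure $x$ is close to $dt/t$.** By (3), the nondecreasing functions $g-\kappa$ converge to $s-c$ in $L^1(\mu^*)$. Since $\mu^*$ has full support, the convergence is locally uniform on $(0,L)$. Hence the concave functions
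$$\varphi(\alpha)=\alpha\big(g(-\ln\alpha)-\kappa\big)=\int\min\{t,\alpha\}\,x(dt)-\kappa\alpha$$
converge locally uniformly on $(e^{-L},1)$ to $-\alpha\ln\alpha-c\alpha$.

The limit is smooth, so the one-sided derivatives also converge locally uniformly. We have $\varphi'_+(\alpha)=x((\alpha,1))-\kappa$ and $\varphi(\alpha)-\alpha\varphi_+'(\alpha)=\int_{(0,\alpha]}t\,x(dt)$. Thus, locally uniformly for $e^{-L}<\beta\le\alpha<1$,
$$x((\beta,\alpha])\to\ln(\alpha/\beta),\qquad\int_{(0,\alpha]}t\,x(dt)\to\alpha .\tag{4}$$

For almost every $s$, $g'(s)=e^s\int_{(0,e^{-s}]}t\,x(dt)$. So both $u$ and $u'$ tend to $0$ locally uniformly on $(0,L)$. It follows that $\ell$ has Lipschitz constant $o(1)$ on every compact rectangle in $\mathcal O$.

**Step 3: Each distortion serves at most a triangle.** Say that $v_r$ *serves* $z$ if $T_z\le v_r$. By Lemma 3.2, every $z\in\mathcal O$ is served by some $v_r$.

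Fix a compact rectangle $B\subset\mathcal O$ and $M>2$. Suppose that $v=v_r$ serves $z_0\in B$ and that $\ell(z_0)\le M\varepsilon$. Let $E$ be the compact set of points of $B$ served by $v$. We show that
$$E\ \text{ lies in a translate of }\ \big(\ell(z_0)+o(\varepsilon)\big)\,\Delta(z_0),\tag{5}$$
where $\Delta(z)$ is a triangle that depends continuously on $z$ and has area $1/(2W(z))$. All estimates are uniform in $z_0$ and $r$. The starting point is
$$\int(v-T_{z_0})\,dx\le\ell(z_0).\tag{6}$$

First, the diameter of $E$ tends to $0$. Otherwise, along a subsequence, $z_0$ and some $z\in E$ would converge to distinct points $z_0'$ and $z'$ of $B$. By (6), $\int(T_z-T_{z_0})^+dx\to0$. By (4), $T_{z'}\le T_{z_0'}$ on $[e^{-L},1]$. Both functions have $x_0$-integral $1+c$, so they agree on this interval. Their kinks then coincide, which gives $z'=z_0'$, a contradiction.

Write $\alpha=e^{-a}$, $\beta=e^{-b}$ and $\theta=T_z(\beta)=p+(1-p)\beta/\alpha$. A subscript $i$ denotes the value at $z_i$. On $[\beta_0,\alpha_0]$, the function $T_{z_0}$ equals the affine function $H_0(t)=p_0+(1-p_0)t/\alpha_0$. Define
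$$F_1(z)=\frac\theta\beta-\frac{\theta_0}{\beta_0},\qquad F_2(z)=\theta-H_0(\beta),\qquad F_3(z)=1-H_0(\alpha).$$
These functions vanish at $z_0$. Let $\xi_i=\max_EF_i\ge0$, attained at $z_i$.

Since $v\ge T_{z_1}$,
$$v(t)-T_{z_0}(t)\ge\xi_1t\qquad\text{on }(0,\beta_0\wedge\beta_1].$$
The concave function $v-H_0$ is at least $\xi_2$ at $\beta_2$ and at least $\xi_3$ at $\alpha_3$. Hence
$$v(t)-T_{z_0}(t)\ge\xi_2\frac{\alpha_3-t}{\alpha_3-\beta_2}+\xi_3\frac{t-\beta_2}{\alpha_3-\beta_2}\qquad\text{on }(\beta_0\vee\beta_2,\ \alpha_0\wedge\alpha_3].$$
Elsewhere, $v-T_{z_0}\ge0$. Integrate these inequalities against $x$, and use (4), (6) and $|z_i-z_0|=o(1)$. This gives
$$w_1\xi_1+w_2\xi_2+w_3\xi_3\le\ell(z_0)+o(\varepsilon),\tag{7}$$
where, with $p,q,G$ now evaluated at $z_0$,
$$w_1=\beta_0,\qquad w_2=\int_{\beta_0}^{\alpha_0}\frac{\alpha_0-t}{\alpha_0-\beta_0}\frac{dt}t=\frac1G-1,\qquad w_3=\int_{\beta_0}^{\alpha_0}\frac{t-\beta_0}{\alpha_0-\beta_0}\frac{dt}t=1-\frac qG .$$
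These weights are bounded away from zero on $B$.

Let $f_i=w_i\nabla F_i(z_0)$. Direct differentiation in $(a,b)$ gives
$$f_1=\big((1-p)(q-G),\ p(1-G)\big),\qquad f_3=\big((1-p)(1-q/G),\ 0\big),\qquad f_2=-f_1-f_3 .$$
Thus $|\det(f_1,f_3)|=W(z_0)$. In particular, $\max_i f_i\cdot h$ is at least a positive constant times $|h|$, uniformly on $B$.

For $z\in E$ and $h=z-z_0$, Taylor's formula gives $f_i\cdot h\le w_i\xi_i+O(|h|^2)$. Since $|h|=o(1)$, (7) implies $|h|=O(\varepsilon)$. Therefore
$$f_i\cdot h\le w_i\xi_i+O(\varepsilon^2)\qquad(i=1,2,3).$$
Since $\sum_if_i=0$, a nonempty set $\{h:f_i\cdot h\le c_i\text{ for all }i\}$ is a translate of $(c_1+c_2+c_3)\Delta(z_0)$, where
$$\Delta(z_0)=\{h:f_1\cdot h\le0,\ f_3\cdot h\le0,\ f_2\cdot h\le1\}.$$
This triangle has area $1/(2W(z_0))$. Together with (7), this proves (5).

**Step 4: Counting the triangles.** By Step 3, the sets $E$ considered there have diameter at most $C\varepsilon$, where $C$ depends only on $L$, $B$ and $M$. Fix $\eta>0$ and a large number $N$. Place in $B$ a grid of closed squares of side $N\varepsilon$, separated by gaps of width $2C\varepsilon$. Call a square *good* if $\ell\le M\varepsilon$ throughout it. Each $v_r$ serves points in at most one good square.

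Let $Q$ be a good square with center $z_Q$. By Step 2, $\ell$ varies by $o(\varepsilon)$ on $Q$. By (5) and the continuity of $\Delta(\cdot)$, for large $k$ the part of $Q$ served by any one distortion lies in a translate of $(\ell(z_Q)+\eta\varepsilon/2)\Delta(z_Q)$. These parts cover $Q$. By (2), the number of distortions that serve points of $Q$ is at least
$$\frac{3|Q|\,W(z_Q)}{(\ell(z_Q)+\eta\varepsilon/2)^2}\ \ge\ (3-o(1))\int_Q\frac{W}{(\ell+\eta\varepsilon)^2}\,dz .$$

Define
$$\psi(y)=\big((y+\eta)^{-2}-(M-1)^{-2}\big)^+\qquad(y\ge0).$$
This function is convex, nonincreasing and at most $\eta^{-2}$. On a square that is not good, $\ell\ge(M-1)\varepsilon$ for large $k$, so $\psi(\ell/\varepsilon)=0$ there. Let $U$ be the union of all the squares. Summing over the good squares gives
$$k\varepsilon^2\ge(3-o(1))\int_UW\,\psi(\ell/\varepsilon)\,dz .$$

By Jensen's inequality and (3),
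$$\int_{\mathcal O}W\,\psi(\ell/\varepsilon)\,dz\ge\Gamma_L\,\psi(1+o(1)).$$
Also, $|U|\to|B|N^2/(N+2C)^2$. Consequently,
$$\liminf_kk\varepsilon^2\ge3\Gamma_L\psi(1)-\frac3{\eta^2}\Big(|\mathcal O|-\frac{|B|N^2}{(N+2C)^2}\Big).$$
Let $N\to\infty$, then $B\uparrow\mathcal O$, then $M\to\infty$, and finally $\eta\downarrow0$. This proves the claim. ∎

### A.3. Proof of Theorem 4.2

We keep the notation of Section A.2. If the lower bound fails, there is a sequence of triples $(k,\gamma,\rho')$ with
$$\gamma>0,\qquad\rho'\in\mathcal M_k,\qquad|\rho'-\rho^L|\le\gamma\operatorname{osc},\qquad k\gamma^2\to0 .$$
Limits are now taken along this sequence. Put $\varepsilon=4(L+1)\gamma$, which tends to $0$.

The distortion $A_{\mu_\varepsilon}$ assigns to $Z_0$ a value greater than $\rho'(Z_0)+2\gamma\operatorname{osc}Z_0$. By (1), there are a member with distortions $v_1,\dots,v_k$ and a probability measure $x$ on $(0,1)$ such that
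$$\int A_{\mu_\varepsilon}\,dx>\kappa+\gamma,\qquad\text{where now }\ \kappa:=\max_r\int v_r\,dx+\gamma .$$
The member's risk measure is at least $\rho^L-\gamma\operatorname{osc}$. As in Step 1, $g(s)\le\kappa+\lambda(s-c)$ for some $\lambda$, and now $\lambda\varepsilon>\gamma$. After division by $\lambda$, the measure $x$ has mass at most $4(L+1)$, and $\int v_r\,dx\le\kappa$ for all $r$. The derivations of (3) and (4) are unchanged.

Fix a compact rectangle $B\subset\mathcal O$ of positive area. By (3) and Markov's inequality, $\ell=O(\varepsilon)$ uniformly on a set $B'\subset B$ of area at least $|B|/2$. Fix $z\in B'$. Let $Pv$ be the piecewise affine interpolant of $v$ at $0,\beta,\alpha,1$, and define
$$J(v)=\int(v-Pv)\,dx+\Big(\kappa-\int v\,dx\Big)+\big(1-v(\alpha)\big).$$
This functional is affine, and each of its three terms is nonnegative at every $v_r$.

By Lemma 3.2, some convex combination $\bar v$ of the $v_r$ satisfies $\bar v\ge T_z-\gamma$. Then $P\bar v\ge T_z-\gamma$, so
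$$J(\bar v)\le\ell(z)+4(L+1)\gamma+\gamma=O(\varepsilon).$$
Hence all three terms of $J$ are $O(\varepsilon)$ at some $v=v_r$.

For this $v$, both $1-v(\alpha)$ and $|\int(T_z-Pv)\,dx|$ are $O(\varepsilon)$. The function $T_z-Pv$ is a linear combination of the interpolation hat functions at $\beta$ and $\alpha$, and the second coefficient is $1-v(\alpha)$. By (4), the first hat function has $x$-integral bounded away from zero. Thus $\|T_z-Pv\|_\infty=O(\varepsilon)$.

Next, $v-Pv$ is concave and nonnegative on each of $[0,\beta]$, $[\beta,\alpha]$ and $[\alpha,1]$. At a fixed distance from the endpoints of such an interval, it is therefore at least a constant times its supremum on that interval. By (4), $x$ gives each of these three interior regions a mass bounded away from zero, provided the fixed distance is small enough. Since $\int(v-Pv)\,dx=O(\varepsilon)$, we obtain $\|v-Pv\|_\infty=O(\varepsilon)$. So every $z\in B'$ satisfies $\|T_z-v_r\|_\infty=O(\varepsilon)$ for some $r$.

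Finally, $|z-z'|=O(\|T_z-T_{z'}\|_\infty)$ on $B$. Indeed, if $a'\ge a$, then
$$T_{z'}(e^{-a'})-T_z(e^{-a'})=(1-p)(1-e^{a-a'}),$$
which controls $|a-a'|$. The identity $T_z(e^{-c})=1-(1-p)(1-e^{a-c})$ then controls $|p-p'|$. The identity $b=a+(c-a)/p$ controls $|b-b'|$.

Thus $B'$ is covered by $k$ sets of diameter $O(\varepsilon)$. This contradicts $k\varepsilon^2\to0$ and proves the lower bound. The last assertion of the theorem follows because $\tilde e_k(\rho)\le E_k$. ∎

### A.4. Proof of Theorem 4.3

Suppose that $k\ge\lfloor m^2/4\rfloor$, and let $\rho=\rho_K$, where the measures in $K$ are supported on the given levels. For a probability measure $x$ on $[0,1]$, apply Lemma A.2 with $y_j=\int\tau(\alpha_j,\cdot)\,dx$ and $c=R_K(x)$. Since $\mathrm{ES}_{\alpha_j}$ is nondecreasing in $j$, this gives a set $V$ of at most $k$ mixing measures with $\rho_V\ge\rho$ and $R_V(x)\le R_K(x)$. Lemma 3.3 yields $e_k(\rho)=0$.

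Now suppose that $k<\lfloor m^2/4\rfloor$. Let $\Sigma$ be the simplex of mixtures of the distortions $\tau(\alpha_j,\cdot)$. An element of $\Sigma$ is determined by its values at $\alpha_2,\dots,\alpha_m$. Let $Z$ have layer measure $\sum_{j\ge2}\delta_{\alpha_j}$. The numbers $y_j=\mathrm{ES}_{\alpha_j}(Z)$ are strictly increasing. Put $l=\lfloor m/2\rfloor$, choose $c\in(y_l,y_{l+1})$, and define
$$\mathcal K=\{T\in\Sigma:\rho_T(Z)\le c\},\qquad\rho=\max_{T\in\mathcal K}\rho_T .$$

For each $i\le l<j$, the edge of $\Sigma$ joining levels $i$ and $j$ contains one distortion that assigns the value $c$ to $Z$. These are $\lfloor m^2/4\rfloor$ distinct distortions. Let $\sigma$ be any member of a conservative $k$-syndicate. By Lemma 3.2, two of them lie below a single distortion of $\sigma$. Their least concave majorant $\widehat T$ therefore belongs to $\mathcal T(\sigma)$. Moreover, $\widehat T\in\Sigma$ and $\rho_{\widehat T}(Z)>c$.

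Fix $T^\circ$ in the relative interior of $\Sigma$ with $\rho_{T^\circ}(Z)=c$. For small $\eta>0$, the point $T^\circ-\eta(\widehat T-T^\circ)$ lies in the relative interior of $\mathcal K$. Hence the convex hull of $\mathcal K\cup\{\widehat T\}$, which lies in $\mathcal T(\sigma)$, contains a neighborhood of $T^\circ$ in $\Sigma$.

Only finitely many $\widehat T$ can occur. So there is $T^*\in\Sigma$ with $\rho_{T^*}(Z)>c$ that belongs to $\mathcal T(\sigma)$ for every possible member $\sigma$. By (1), every conservative $k$-syndicate assigns to $Z$ at least $\rho_{T^*}(Z)>c=\rho(Z)$. Thus $e_k(\rho)>0$. ∎
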